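\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dl}{\,\frac{\mathrm{d}\ell}{\ell}}
\newcommand{\gmax}{\gamma_{\max}}

\title{Spectral alignment of kernel matrices\\ beyond the separation distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Wenzel and Iske compares the Rayleigh quotients of two kernel matrices of Sobolev smoothness $\tau>\sigma\tau>d/2$ up to a factor $q_X^{-2(1-\sigma)\tau}$, where $q_X$ is the separation distance of the points $X\subset\R^d$.

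We show for every finite set $X$ that $q_X$ can be replaced by a weighted geometric mean of nearest neighbour distances, with logarithmic corrections for integer Mat\'ern orders. Up to constants that depend only on $d,\tau,\sigma$, the new factor is attained by every set on a line, and in any dimension by a uniformly bi-Lipschitz image of every set. For $d=1$ and non-integer Mat\'ern orders we also determine each generalized eigenvalue of the two matrices up to such constants. For $n$ uniform random points in a cube we obtain the exact growth exponent of the best factor if $d=1$ or if the two Mat\'ern orders sum to at most $2$.
\end{abstract}

\section{Introduction}

Kernel methods reconstruct functions from their values at scattered points $X\subset\R^d$, and much of their numerical behaviour is encoded in the kernel matrix $k(X,X)=(k(x,y))_{x,y\in X}$ \cite{wendland}. The classical stability theory bounds the smallest eigenvalue of this matrix in terms of the separation distance $q_X=\min_{x\neq y\in X}\|x-y\|$ \cite{nsw,schaback,diederichs}.

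A second question is how the matrices of two kernels of different smoothness are related. It arises when rough functions are interpolated with a smooth kernel \cite{nww}, and when the smoothness of a Gaussian process is misspecified \cite{karvonen}. Wenzel and Iske \cite{wi}, building on a localization estimate from \cite{nww}, proved that the Rayleigh quotients for smoothness $\tau$ and $\sigma\tau$ differ at most by a factor of order $q_X^{-2(1-\sigma)\tau}$. Their subsequent work \cite{wi2} treats shifted and convolutional kernels, again in terms of $q_X$. We are not aware of a better factor for general point sets.

For related matrices it is known that $q_X$ alone describes clustered points poorly. Ingham inequalities under weakened gap conditions involve divided differences \cite{bkl}. The singular values of Fourier matrices depend on cluster sizes \cite{bdgy,kunis}, on products of distances to nearby points \cite{li1} and, in several variables, on the position of the points relative to hyperplanes \cite{li2}. The spectrum of a single kernel matrix on one shrinking cluster is described in \cite{flat}.

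Here we bring this multiscale point of view to the comparison of two kernels. We replace the factor of \cite{wi} by an explicit quantity $\Gamma(X)$, built from the distances of each point to its first $\lfloor\tau-d/2\rfloor+1$ neighbours. It is never of larger order, and it can be smaller by an unbounded factor whenever $\tau\geq d/2+1$. In one dimension $\Gamma(X)$ has the order of the best factor for every $X$. In higher dimensions it is optimal among all bounds that are stable under bi-Lipschitz deformations of $X$, although it need not be attained by $X$ itself.

Section~\ref{sec:background} fixes the notation and defines $\Gamma(X)$. Section~\ref{sec:symbol} contains the main tool, a local Ingham-type theorem that needs no separation. Section~\ref{sec:main} proves the main result and its optimality. It also bounds all generalized eigenvalues, with matching orders for $d=1$ and non-integer Mat\'ern orders. Section~\ref{sec:random} treats random points, and Section~\ref{sec:conclusion} lists what remains open.

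\section{Background}\label{sec:background}

\subsection{Kernels of finite smoothness}

We fix $\tau>d/2$ and $\sigma\in(\frac{d}{2\tau},1)$ and set
\[
a:=\sigma\tau-d/2,\qquad b:=\tau-d/2,\qquad L:=\lfloor b\rfloor+1 .
\]
Thus $0<a<b<L$ and $b-a=(1-\sigma)\tau$. Unless stated otherwise, the constants in $\lesssim$, $\gtrsim$, $\asymp$ depend only on $d,\tau,\sigma$. Point sets are finite, $B_r(x)$ is the open Euclidean ball, and $B_r:=B_r(0)$.

The Mat\'ern kernel of order $\nu>0$ is $k_\nu(x,y)=\Phi_\nu(x-y)$ with $\hat\Phi_\nu(\omega)=(1+\|\omega\|^2)^{-\nu-d/2}$. We write $A_\nu=A_\nu(X)=k_\nu(X,X)$. In the notation of \cite{wi}, the matrices to be compared are $A=A_b$ and $A^{(\sigma)}=A_a$. For $\alpha\in\R^X$, Fourier inversion gives
\begin{equation}\label{eq:fourier}
\alpha^\top A_\nu\alpha=(2\pi)^{-d/2}\int_{\R^d}\hat\Phi_\nu(\omega)\,|S_\alpha(\omega)|^2\dd\omega,
\qquad S_\alpha(\omega):=\sum_{x\in X}\alpha_xe^{\mathrm i\omega^\top x}.
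\end{equation}

We use the following standard facts, see \cite{wendland}. The reproducing kernel Hilbert space (RKHS) of $k_\nu$ is $H^{\nu+d/2}(\R^d)$, and its norm $\|\cdot\|_\nu$ is equivalent to the Sobolev--Slobodeckij norm. For data $v\in\R^X$,
\begin{equation}\label{eq:minnorm}
v^\top A_\nu^{-1}v=\min\{\|f\|_\nu^2: f|_X=v\},
\end{equation}
and the minimizer depends linearly on $v$. For $x\notin Y$, the power function $P_\nu(x,Y):=\sup\{|f(x)|:f|_Y=0,\ \|f\|_\nu\leq1\}$ satisfies
\begin{equation}\label{eq:power}
P_\nu(x,Y)^2=\frac{\det A_\nu(Y\cup\{x\})}{\det A_\nu(Y)}=\min_{\alpha_x=1}\alpha^\top A_\nu(Y\cup\{x\})\alpha ,
\end{equation}
where the empty determinant is $1$. The Sobolev--Slobodeckij seminorm of order $t$ on a domain $D$ is denoted by $|\cdot|_{H^t(D)}$.

The statement that we improve is \cite[Theorem 9]{wi}:

\begin{theorem}[Wenzel and Iske]\label{th:wi}
Let $\Omega\subset\R^d$ be bounded. There is $c=c(d,\tau,\sigma,\Omega)$ such that all $X\subset\Omega$ with $|X|\geq2$ and all $\alpha\in\R^X$ satisfy
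\[
\alpha^\top A\alpha\leq\alpha^\top A^{(\sigma)}\alpha\leq c\,q_X^{-2(b-a)}\,\alpha^\top A\alpha .
\]
\end{theorem}

\subsection{Generalized eigenvalues}

Let $\gamma_1(X)\leq\dots\leq\gamma_{|X|}(X)=:\gmax(X)$ be the eigenvalues of $A^{-1/2}A^{(\sigma)}A^{-1/2}$. They are the min-max values of each of the quotients
\begin{equation}\label{eq:quotients}
\frac{\alpha^\top A_a\alpha}{\alpha^\top A_b\alpha}\qquad\text{and}\qquad\frac{v^\top A_b^{-1}v}{v^\top A_a^{-1}v}.
\end{equation}
So $\gmax(X)$ is the best upper factor in Theorem~\ref{th:wi} for the set $X$. By Eq.~\eqref{eq:minnorm}, it is also the squared norm of interpolation with $k_b$ as an operator from $H^{\sigma\tau}(\R^d)$ to $H^\tau(\R^d)$.

\begin{lemma}\label{lem:minmax}
\begin{enumerate}
\item[(i)] We have $1\leq\gamma_1(X)\lesssim1$. If $Y\subset X$ and $|Y|\geq i$, then $\gamma_i(X)\leq\gmax(Y)\leq\gmax(X)$.
\item[(ii)] For $x\in X$ we have $\gmax(X)\geq P_a(x,X\setminus\{x\})^2/P_b(x,X\setminus\{x\})^2$.
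\item[(iii)] Let $1\leq i\leq|X|$, $T>0$, and let $V\subset H^\tau(\R^d)$ be a subspace of codimension less than $i$. If for every $f\in V$ there is $g$ with $g|_X=f|_X$ and $T\|g\|_a^2\leq\|f\|_b^2$, then $\gamma_i(X)\geq T$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), $\hat\Phi_b\leq\hat\Phi_a$ gives $\gamma_1\geq1$. The other bounds follow by restricting the first quotient in Eq.~\eqref{eq:quotients} to vectors supported on one point or on $Y$. For (ii), insert the coordinate vector of $x$ into the second quotient and use Cramer's rule and Eq.~\eqref{eq:power}. For (iii), the data whose $\|\cdot\|_b$-minimal interpolant lies in $V$ form a space of dimension at least $|X|-i+1$. On this space the second quotient is at least $T$ by Eq.~\eqref{eq:minnorm}.
\end{proof}

\subsection{Neighbour distances}

For $x\in\R^d$, let $\rho_j=\rho_j(x,X)$ be the $j$-th smallest of the numbers $\min(1,\|x-y\|)$, $y\in X\setminus\{x\}$. If there are fewer than $j$ such points, we set $\rho_j=1$. For $\nu\in\{a,b\}$ we define
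\[
\Lambda_\nu(x,X):=1+\log\frac{\rho_{\lfloor\nu\rfloor+1}}{\rho_{\lceil\nu\rceil}},\qquad
p_\nu(x,X):=\Lambda_\nu(x,X)\cdot\rho_{\lceil\nu\rceil}^{2(\nu-\lceil\nu\rceil+1)}\prod_{j<\lceil\nu\rceil}\rho_j^2 .
\]
Note that $\Lambda_\nu=1$ unless $\nu$ is an integer. Let $w_j$ be the length of $[a,b]\cap[j-1,j]$, so that $w_1+\dots+w_L=b-a$. The quantity that will replace $q_X^{-2(b-a)}$ is
\begin{equation}\label{eq:Gamma}
\Gamma(X):=\max_{x\in X}G(x,X),\qquad
G(x,X):=\frac{p_a(x,X)}{p_b(x,X)}=\frac{\Lambda_a(x,X)}{\Lambda_b(x,X)}\prod_{j=1}^L\rho_j(x,X)^{-2w_j}.
\end{equation}
We omit the point set when it is clear. In the proofs these quantities enter through the non-increasing function
\[
h_x(\ell):=\prod_{j=1}^L\min\bigl(1,\rho_j(x)/\ell\bigr)^2,\qquad\ell>0 .
\]

\begin{lemma}\label{lem:p}
For $\nu\in\{a,b\}$ we have
\begin{equation}\label{eq:pint}
p_\nu(x)\asymp\int_0^{\rho_L(x)/2}\ell^{2\nu}h_x(\ell)\dl\asymp\int_0^\infty\ell^{2\nu}h_x(\ell)\dl .
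\end{equation}
Moreover,
\begin{equation}\label{eq:Gbounds}
\rho_L(x)^{-2(b-a)}\lesssim G(x)\lesssim\rho_{\lceil a\rceil}(x)^{-2(b-a)} .
\end{equation}
\end{lemma}

\begin{proof}
Put $m=\lceil\nu\rceil$, $m'=\lfloor\nu\rfloor+1\leq L$ and $\rho_0=0$. The continuous function $g(\ell)=\ell^{2\nu}h_x(\ell)$ equals $(\rho_1\cdots\rho_j)^2\ell^{2(\nu-j)}$ on $(\rho_j,\rho_{j+1}]$ for $j<L$, and on $[\rho_L,\infty)$ for $j=L$. Hence $g(\ell)/g(\rho_m)$ lies between $(\ell/\rho_m)^{2\nu}$ and $(\ell/\rho_m)^{2(\nu-m+1)}$ for $\ell\leq\rho_m$. It equals $1$ on $[\rho_m,\rho_{m'}]$, and it is at most $(\rho_{m'}/\ell)^{2(m'-\nu)}$ for $\ell\geq\rho_{m'}$. The integral of $g(\ell)/\ell$ over any interval containing $[\rho_m/4,\rho_{m'}/2]$ is therefore comparable to $g(\rho_m)\Lambda_\nu=p_\nu$. This proves Eq.~\eqref{eq:pint}. For Eq.~\eqref{eq:Gbounds}, use the interval $[\rho_{\lceil a\rceil}/4,\rho_L]$ for both values of $\nu$. The ratio of the two integrands is $\ell^{-2(b-a)}$.
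\end{proof}

\section{Local estimates on symbol functions}\label{sec:symbol}

\subsection{A local Ingham-type theorem}

The Ingham-type theorem of \cite{wi} controls the mean of $|S_\alpha|^2$ over $B_{1/\ell}$ for $\ell\lesssim q_X$. We need larger scales $\ell$, and the admissible range varies from point to point. We therefore localize in space.

Let $N:=\lfloor\tau\rfloor+1\geq L$, and let $\mathcal T$ be the set of real functions $\phi\in C_c^\infty(B_1)$ with $|\partial^\beta\phi|\leq1$ for all $|\beta|\leq N$. For fixed $X$ and $\alpha\in\R^X$, the energy near $x\in X$ at scale $\ell$ is
\[
E_x(\ell):=\sup_{\phi\in\mathcal T}\Bigl|\sum_{y\in X}\alpha_y\,\phi\Bigl(\frac{y-x}{\ell}\Bigr)\Bigr|^2 .
\]
This function of $\ell$ is bounded and lower semicontinuous. The next theorem limits how fast it can decrease through cancellation as $\ell$ grows. Interpolating with products of affine factors is a familiar device for Fourier matrices, compare \cite{kunis,li1,li2}. We combine it with Kergin interpolation \cite{kergin,micchelli}, which stays bounded when points coalesce.

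\begin{theorem}\label{th:ingham}
For all $X\subset\R^d$, $\alpha\in\R^X$, $x\in X$ and $0<\ell\leq\ell'\leq\rho_L(x)$,
\[
\frac{E_x(\ell)}{h_x(\ell)}\lesssim\frac{E_x(\ell')}{h_x(\ell')} .
\]
\end{theorem}

\begin{proof}
Assume $x=0$ and fix $\phi\in\mathcal T$. If $\ell\geq\ell'/2$, then $2^{-N}\phi(\ell'\cdot/\ell)\in\mathcal T$. So $E_x(\ell)\leq4^NE_x(\ell')$, which suffices because $h_x$ is non-increasing.

Now let $\ell<\ell'/2$. The ball $B_{\ell'}$ contains at most $L$ points of $X$, including the origin. We split them into $Z_0:=X\cap B_{2\ell}=\{z_0,\dots,z_s\}$ and $Z_1:=(X\cap B_{\ell'})\setminus Z_0$, and set
\[
u(y):=\prod_{z\in Z_1}\Bigl(1-\frac{y^\top z}{\|z\|^2}\Bigr).
\]
On $B_\ell$ each factor lies in $[\frac12,\frac32]$ and has a gradient of norm at most $1/(2\ell)$. Thus $g:=\phi(\cdot/\ell)/u$, extended by zero outside $B_\ell$, is smooth and satisfies $|\partial^\beta g|\lesssim\ell^{-|\beta|}$ for $|\beta|\leq N$. By \cite{micchelli}, the polynomial
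\[
\mathcal Kg(y):=\sum_{j=0}^s\int_{\Delta_j}D^jg\Bigl(\sum_{i=0}^j\lambda_iz_i\Bigr)[y-z_0,\dots,y-z_{j-1}]\dd\lambda
\]
agrees with $g$ on $Z_0$. Here $\Delta_j$ is the simplex of barycentric coordinates $(\lambda_0,\dots,\lambda_j)$, with uniform measure of mass $1/j!$. On $B_{\ell'}$ we have $|\mathcal Kg|\lesssim(\ell'/\ell)^s$ and $|u|\leq\prod_{z\in Z_1}2\ell'/\|z\|$, so that
\[
\sup_{B_{\ell'}}|u\cdot\mathcal Kg|\lesssim R:=\prod_{0\neq z\in X\cap B_{\ell'}}\frac{\ell'}{\max(\ell,\|z\|)}=\Bigl(\frac{h_x(\ell)}{h_x(\ell')}\Bigr)^{1/2}.
\]
The polynomial $u\cdot\mathcal Kg$ has degree less than $L$. It agrees with $\phi(\cdot/\ell)$ on $Z_0$ by construction, and on $Z_1$ because both vanish there.

Fix $\eta\in C_c^\infty(B_1)$ with $\eta=1$ on $B_{1/2}$, and put $\tilde\phi(y):=\eta(y)\,(u\cdot\mathcal Kg)(\ell'y)$. Since $\ell<\ell'/2$, we get $\tilde\phi(y/\ell')=\phi(y/\ell)$ for all $y\in X$. By equivalence of norms on polynomials of degree less than $L$, we have $\tilde\phi/(CR)\in\mathcal T$ for some $C\lesssim1$. Taking the supremum over $\phi$ gives $E_x(\ell)\leq C^2R^2E_x(\ell')$.
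\end{proof}

\subsection{Localization estimate}

To pass between local energies and kernel matrices, we set
\[
I_\nu(x):=\int_0^{\rho_L(x)/2}\ell^{2\nu}E_x(\ell)\dl,\qquad\delta:=\tfrac12\min_{x\in X}\rho_L(x).
\]

\begin{theorem}\label{th:local}
For all $X\subset\R^d$ and $\alpha\in\R^X$,
\begin{align}
\sum_{x\in X}I_\nu(x)&\lesssim\alpha^\top A_\nu\alpha\qquad\text{for }\nu\in\{a,b\},\label{eq:loc1}\\
\alpha^\top A_a\alpha&\lesssim\sum_{x\in X}I_a(x)+\delta^{-2(b-a)}\,\alpha^\top A_b\alpha .\label{eq:loc2}
\end{align}
\end{theorem}

\begin{proof}
Fix $\ell\in(0,1)$ and let $X_\ell:=\{x\in X:\rho_L(x)\geq2\ell\}$. No point lies in more than $L$ of the balls $B_\ell(x)$, $x\in X_\ell$, since otherwise one of the centres would have $L$ neighbours at distance less than $2\ell$. For $x\in X_\ell$ choose $\phi_x\in\mathcal T$, and put
\[
c_x:=\sum_{y\in X}\alpha_y\phi_x\Bigl(\frac{y-x}\ell\Bigr),\qquad f:=\sum_{x\in X_\ell}c_x\,\phi_x\Bigl(\frac{\cdot-x}\ell\Bigr).
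\]
The bounded overlap gives
\[
\int(1+\ell^2\|\omega\|^2)^N|\hat f|^2\dd\omega\lesssim\sum_{|\beta|\leq N}\ell^{2|\beta|}\|\partial^\beta f\|_{L^2}^2\lesssim\ell^d\sum_xc_x^2 .
\]
We also have $\sum_xc_x^2=\sum_y\alpha_yf(y)=(2\pi)^{-d/2}\int\hat fS_\alpha\dd\omega$. We apply the Cauchy--Schwarz inequality and take the supremum over the $\phi_x$ to obtain
\[
\sum_{x\in X_\ell}E_x(\ell)\lesssim\ell^d\int(1+\ell^2\|\omega\|^2)^{-N}|S_\alpha|^2\dd\omega .
\]
Since $N>\nu+d/2$, we have $\int_0^1\ell^{2\nu+d-1}(1+\ell^2\|\omega\|^2)^{-N}\dd\ell\lesssim\hat\Phi_\nu(\omega)$. Multiplying by $\ell^{2\nu-1}$ and integrating over $\ell$ therefore gives Eq.~\eqref{eq:loc1}.

For Eq.~\eqref{eq:loc2}, fix a non-negative $\psi\in\mathcal T$, $\psi\neq0$, with support in $B_{1/4}$. Then $|\hat\psi|\gtrsim1$ on $B_1$. The function $g(y):=\sum_{z\in X}\alpha_z\psi((z-y)/\ell)$ vanishes outside the balls $B_{\ell/4}(x)$, $x\in X$. For $y\in B_{\ell/4}(x)$ we have $\psi(\cdot+(x-y)/\ell)\in\mathcal T$ and thus $g(y)^2\leq E_x(\ell)$. As $|\hat g(\omega)|=\ell^d|\hat\psi(\ell\omega)||S_\alpha(\omega)|$, Plancherel's theorem yields
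\[
\ell^d\int_{B_{1/\ell}}|S_\alpha|^2\dd\omega\lesssim\ell^{-d}\|g\|_{L^2}^2\lesssim\sum_{x\in X}E_x(\ell).
\]
We multiply by $\ell^{2a-1}$ and integrate over $(0,\delta)$. This gives
\[
\int_{\|\omega\|\geq1/\delta}\|\omega\|^{-2a-d}|S_\alpha|^2\dd\omega\lesssim\sum_{x\in X}I_a(x),
\]
which bounds the part $\|\omega\|\geq1/\delta$ of Eq.~\eqref{eq:fourier}. On $B_{1/\delta}$ we use $\hat\Phi_a\leq(1+\delta^{-2})^{b-a}\hat\Phi_b$ and $\delta\leq1$.
\end{proof}

A first consequence is a pointwise version of the classical lower bound on $\lambda_{\min}(A_\nu)$.

\begin{cor}\label{cor:diag}
For $\nu\in\{a,b\}$, all $X\subset\R^d$ and all $\alpha\in\R^X$,
\[
\alpha^\top A_\nu\alpha\gtrsim\sum_{x\in X}p_\nu(x,X)\,\alpha_x^2 .
\]
In particular, $P_\nu(x,Y)^2\gtrsim p_\nu(x,Y)$ for $x\notin Y$.
\end{cor}

\begin{proof}
For $\ell\leq\rho_1(x)$ we have $h_x(\ell)=1$ and $E_x(\ell)\asymp\alpha_x^2$. Theorem~\ref{th:ingham} thus gives $E_x(\ell')\gtrsim\alpha_x^2h_x(\ell')$ for all $\ell'\leq\rho_L(x)$. Now apply Eqs.~\eqref{eq:pint} and \eqref{eq:loc1}, and Eq.~\eqref{eq:power} for the last claim.
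\end{proof}

\section{Sharp stability estimates}\label{sec:main}

\subsection{Spectral alignment without separation}

\begin{theorem}[Main result]\label{th:main}
Let $\tau>d/2$ and $\sigma\in(\frac d{2\tau},1)$. There is a constant $C=C(d,\tau,\sigma)$ such that for every finite set $X\subset\R^d$ and every $0\neq\alpha\in\R^X$,
\begin{equation}\label{eq:main}
\frac{\alpha^\top A\alpha}{\|\alpha\|^2}\leq\frac{\alpha^\top A^{(\sigma)}\alpha}{\|\alpha\|^2}\leq C\,\Gamma(X)\cdot\frac{\alpha^\top A\alpha}{\|\alpha\|^2},
\end{equation}
with $\Gamma(X)$ from Eq.~\eqref{eq:Gamma}.
\end{theorem}

\begin{proof}
The first inequality is the one of \cite{wi}, see Lemma~\ref{lem:minmax}(i). For the second one we argue as in Chebyshev's integral inequality. Let $x\in X$ and $0<\ell,t\leq\rho_L(x)/2$. Then
\[
\ell^{2a}E_x(\ell)\cdot t^{2b}h_x(t)\ \lesssim\ \ell^{2b}E_x(\ell)\cdot t^{2a}h_x(t)+\ell^{2a}h_x(\ell)\cdot t^{2b}E_x(t).
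\]
Indeed, for $t\leq\ell$ the first term on the right suffices because $a<b$. For $t>\ell$ the second term suffices by Theorem~\ref{th:ingham}. We integrate with respect to $\frac{\mathrm d\ell}\ell\frac{\mathrm dt}t$ and use Eq.~\eqref{eq:pint}. This gives $I_a(x)p_b(x)\lesssim I_b(x)p_a(x)$, that is,
\[
I_a(x)\lesssim G(x)\,I_b(x)\leq\Gamma(X)\,I_b(x).
\]
Eq.~\eqref{eq:Gbounds} shows $\delta^{-2(b-a)}\lesssim\Gamma(X)$. Using first Eq.~\eqref{eq:loc2} and then Eq.~\eqref{eq:loc1}, we arrive at
\[
\alpha^\top A_a\alpha\lesssim\Gamma(X)\Bigl(\sum_{x\in X}I_b(x)+\alpha^\top A_b\alpha\Bigr)\lesssim\Gamma(X)\,\alpha^\top A_b\alpha .\qedhere
\]
\end{proof}

By Eq.~\eqref{eq:Gbounds},
\[
\Gamma(X)\lesssim\Bigl(\min_{x\in X}\rho_{\lceil a\rceil}(x)\Bigr)^{-2(b-a)}\leq\min(1,q_X)^{-2(b-a)},
\]
so Theorem~\ref{th:main} contains Theorem~\ref{th:wi}, with a constant that does not depend on $\Omega$. It also shows that clusters of up to $\lceil a\rceil$ points may collapse completely while the factor stays bounded. Table~\ref{tab:matern} lists the result for the kernels used in \cite{wi}.

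\begin{table}[ht]
\centering
\caption{The basic, linear and quadratic Mat\'ern kernels have orders $\frac12$, $\frac32$, $\frac52$. The last two columns give both bounds for $n$ uniform random points in $[0,1]^d$, up to factors $n^{o(1)}$; see Section~\ref{sec:random}.}\label{tab:matern}
\medskip
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c|c|c|c|}\hline
$A^{(\sigma)}$, $A$ & Theorem~\ref{th:wi} & Theorem~\ref{th:main} & random, old & random, new\\\hline
basic, linear & $q_X^{-2}$ & $\max_x(\rho_1\rho_2)^{-1}$ & $n^{4/d}$ & $n^{3/d}$\\
linear, quadratic & $q_X^{-2}$ & $\max_x(\rho_2\rho_3)^{-1}$ & $n^{4/d}$ & $n^{8/(3d)}$\\
basic, quadratic & $q_X^{-4}$ & $\max_x(\rho_1\rho_2^2\rho_3)^{-1}$ & $n^{8/d}$ & $n^{11/(2d)}$\\\hline
\end{tabular}
\end{table}

\subsection{Optimality}

The lower factor $1$ in Eq.~\eqref{eq:main} has the right order by Lemma~\ref{lem:minmax}(i). We turn to the upper factor. A bijection of $\R^d$ is called $K$-bi-Lipschitz if it and its inverse have Lipschitz constant at most $K$.

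\begin{theorem}\label{th:sharp}
Let $X\subset\R^d$ be finite and non-empty.
\begin{enumerate}
\item[(i)] If $X$ lies on a line, in particular if $d=1$, then $\gmax(X)\asymp\Gamma(X)$. If $b<1$, this holds for every $X$.
\item[(ii)] There is a $K$-bi-Lipschitz map $F$ of $\R^d$, with $K$ depending only on $d$ and $\tau$, such that $\gmax(F(X))\asymp\Gamma(F(X))\asymp\Gamma(X)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds on $\gmax$ are Theorem~\ref{th:main}. Let $x\in X$ attain $\Gamma(X)$. Let $Z$ consist of $x$ and those of its $L$ nearest neighbours that have distance less than $1$ from $x$. Then $|Z|\leq L+1$, $\operatorname{diam}Z\leq2$ and $G(x,Z)=\Gamma(X)$. From now on, all local quantities refer to $Z$.

(i) In both cases $Z$ lies on a line, because $b<1$ implies $|Z|\leq2$. Let $t_z\in\R$ be the arc length coordinate of $z\in Z$. We test with the coefficients of the divided difference,
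\[
\alpha_z:=\prod_{y\in Z\setminus\{z\}}(t_z-t_y)^{-1}.
\]
Given $\omega\in\R^d$, let $\xi$ be its component along the line and let $\ell:=\min(1,1/\|\omega\|)$. Let $D\subset\mathbb C$ be the union of the discs of radius $\ell$ around the $t_z$. By the residue theorem,
\[
|S_\alpha(\omega)|=\frac1{2\pi}\Bigl|\oint_{\partial D}\frac{e^{\mathrm i\xi\zeta}}{\prod_{y\in Z}(\zeta-t_y)}\dd\zeta\Bigr| .
\]
On the part of $\partial D$ where $|\zeta-t_z|=\ell$, we have $|e^{\mathrm i\xi\zeta}|\leq e$ and $|\zeta-t_y|\geq\frac12\max(\ell,|t_z-t_y|)$ for all $y$. Hence
\[
|S_\alpha(\omega)|^2\lesssim\sum_{z\in Z}\prod_{y\neq z}\max(\ell,|t_z-t_y|)^{-2}=\sum_{z\in Z}\alpha_z^2h_z(\ell).
\]
We insert this into Eq.~\eqref{eq:fourier}. Polar coordinates and Eq.~\eqref{eq:pint} give $\alpha^\top A_b(Z)\alpha\lesssim\sum_z\alpha_z^2p_b(z)$.

The numbers $\rho_L(z)$, $z\in Z$, agree up to a factor $2$. They all equal $1$ if $|Z|\leq L$, and otherwise they lie between $\frac12\min(1,\operatorname{diam}Z)$ and $\min(1,\operatorname{diam}Z)$. Put $R:=\rho_L(x)$. Since $\alpha_z^{-2}\asymp\prod_{j\leq L}\rho_j(z)^2$, the definition of $p_b$ shows $\alpha_z^2p_b(z)\asymp R^{2(b-L)}\Lambda_b(z)$. With Corollary~\ref{cor:diag} we obtain, for every $z\in Z$,
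\begin{equation}\label{eq:test}
\gmax(X)\geq\gmax(Z)\gtrsim\frac{\alpha_z^2p_a(z)}{\sum_y\alpha_y^2p_b(y)}\gtrsim G(z)\,\frac{\Lambda_b(z)}{\max_{y\in Z}\Lambda_b(y)} .
\end{equation}
If $b\notin\N$, the choice $z=x$ proves (i).

If $b\in\N$, let $z$ minimize $\rho_b$ on $Z$, so that $\Lambda_b(z)\asymp\max_y\Lambda_b(y)$. If $\rho_b(x)\leq4\rho_b(z)$, then also $\Lambda_b(x)\asymp\max_y\Lambda_b(y)$, and we use Eq.~\eqref{eq:test} at $x$. Otherwise $\rho_b(z)<R/4$, and the closed ball of radius $\rho_b(z)$ around $z$ contains $b+1=L$ points of $Z$. It does not contain $x$, as this would give $\rho_b(x)\leq2\rho_b(z)$. So it contains all of $Z\setminus\{x\}$, and therefore $\rho_1(x)\geq R/2$. Now Eq.~\eqref{eq:Gbounds} gives $G(x)\lesssim R^{-2(b-a)}\lesssim G(z)$, and we use Eq.~\eqref{eq:test} at $z$.

(ii) For $d=1$ take the identity, so let $d\geq2$. For a unit vector $u$, the surface measure of the set of unit vectors $v$ with $|v^\top u|<c$ tends to zero as $c\to0$. Hence there are $c=c(d,L)>0$ and a unit vector $v$ with $|v^\top(y-z)|\geq c\|y-z\|$ for all $y,z\in Z$. Let $g:\R\to v^\perp$ be the piecewise linear interpolant with $g(v^\top z)=z-(v^\top z)v$ for $z\in Z$, continued by constants. Its Lipschitz constant is at most $1/c$. The map $F(y):=y-g(v^\top y)$ has the inverse $y\mapsto y+g(v^\top y)$, so it is $K$-bi-Lipschitz with $K=1+1/c$, and it maps $Z$ into the line $\R v$.

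A $K$-bi-Lipschitz map changes every $\rho_j$ at most by the factor $K$, and thus changes $\Gamma$ by a bounded factor. Part (i) now gives $\gmax(F(X))\geq\gmax(F(Z))\gtrsim\Gamma(F(Z))\gtrsim G(x,Z)=\Gamma(X)$.
\end{proof}

\begin{rem}
Suppose that $\gmax(X)\leq\mathcal B(X)$ for all $X$, and that $\mathcal B$ changes at most by a constant factor under $K$-bi-Lipschitz maps, as any power of $\min(1,q_X)$ does. Then Theorem~\ref{th:sharp}(ii) gives $\mathcal B(X)\geq c\,\Gamma(X)$ for every $X$, with $c>0$ independent of $X$. So Theorem~\ref{th:main} is the best bound of this type.

Moreover, Theorem~\ref{th:wi} has the right order for all subsets of a cube if and only if $\tau<d/2+1$. For $b<1$ this is Theorem~\ref{th:sharp}(i). For $b\geq1$, two points at distance $q\to0$ have $\Gamma=o(q^{-2(b-a)})$.
\end{rem}

The deformation in Theorem~\ref{th:sharp}(ii) cannot be omitted in general.

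\begin{example}\label{ex:triangle}
Let $d=2$ and $1<a<b<2$, and let $\varepsilon>0$ be small. The distances in $X=\{0,\varepsilon e_1,\varepsilon e_2\}$ and $X'=\{0,\varepsilon e_1,2\varepsilon e_1\}$ agree up to a factor $2$, and $\gmax(X')\asymp\varepsilon^{-2(b-a)}$. However, every $f\in H^{\sigma\tau}(\R^2)\subset C^1(\R^2)$ agrees on $X$ with an affine function whose coefficients are $\lesssim\|f\|_a$. Multiplying this function by a fixed cutoff and using Eqs.~\eqref{eq:minnorm} and \eqref{eq:quotients}, we find $\gmax(X)\lesssim1$.
\end{example}

\subsection{The whole spectrum}

The remaining eigenvalues are governed by well spread subsets of $X$. For $1\leq i\leq|X|$ we define
\[
\Gamma_i(X):=\min_{Y\subset X,\ |Y|\geq i}\Gamma(Y),\qquad
q_{i,j}(X):=\max_{Y\subset X,\ |Y|\geq i}\ \min_{y\in Y}\rho_j(y,Y).
\]
Let $M$ be the dimension of the space $\Pi$ of polynomials on $\R^d$ of degree less than $\tau$.

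\begin{theorem}\label{th:spectrum}
Let $X\subset\R^d$ be finite and $1\leq i\leq|X|$.
\begin{enumerate}
\item[(i)] In every dimension,
\[
q_{i,M}(X)^{-2(b-a)}\lesssim\gamma_i(X)\lesssim\Gamma_i(X)\lesssim q_{i,\lceil a\rceil}(X)^{-2(b-a)} .
\]
\item[(ii)] If $d=1$ and $a,b\notin\N$, then $\gamma_i(X)\asymp\Gamma_i(X)$.
\end{enumerate}
\end{theorem}

The upper bounds follow from Theorem~\ref{th:main}, Lemma~\ref{lem:minmax}(i) and Eq.~\eqref{eq:Gbounds}. The lower bounds are proved in Appendix~\ref{sec:appendix}. Part (ii) covers all pairs in Table~\ref{tab:matern}, with constants independent of $i$ and $X$.

As in \cite{wi}, the estimates carry over to norm-equivalent kernels such as the Wendland kernels.

\begin{cor}\label{cor:equiv}
Let $\tilde k$ and $\tilde k^{(\sigma)}$ be kernels on $\Omega\subset\R^d$ whose RKHS coincide, with equivalent norms, with those of $k_b$ and $k_a$ on $\Omega$, respectively. For $X\subset\Omega$, let $\tilde A$ and $\tilde A^{(\sigma)}$ be their kernel matrices and $\tilde B:=\tilde A^{-1/2}\tilde A^{(\sigma)}\tilde A^{-1/2}$. Then the increasingly ordered eigenvalues satisfy
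\[
\lambda_i(\tilde B)\asymp\gamma_i(X),\qquad
\lambda_i(\tilde A)\lesssim\lambda_i(\tilde A^{(\sigma)})\lesssim\Gamma(X)\,\lambda_i(\tilde A),
\]
and $\operatorname{cond}(\tilde B)\asymp\gmax(X)\lesssim\Gamma(X)$. For $d=1$ we have $\operatorname{cond}(\tilde B)\asymp\Gamma(X)$. Here the constants also depend on the norm equivalences.
\end{cor}

\begin{proof}
The quadratic form of a kernel matrix is the squared dual norm of $f\mapsto\sum_x\alpha_xf(x)$ on the RKHS. Equivalent norms thus give equivalent quadratic forms, see also \cite[Proposition F.8]{haas}. Now use the min-max principle, Lemma~\ref{lem:minmax}(i) and Theorems~\ref{th:main} and \ref{th:sharp}.
\end{proof}

\section{Spectral alignment for random points}\label{sec:random}

The experiments in \cite{wi} use independent uniform points $X_n=\{x_1,\dots,x_n\}\subset[0,1]^d$. We evaluate our bounds in this setting. We write $\Xi_n=n^{\beta+o(1)}$ if $\log\Xi_n/\log n\to\beta$ in probability, and set
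\[
\theta:=\max_{1\leq j\leq L}\frac{w_1+\dots+w_j}{j}.
\]
We always have $\theta<1$, and $\theta<b-a$ whenever $b>1$.

\begin{cor}\label{cor:random}
In every dimension,
\[
q_{X_n}^{-2(b-a)}=n^{4(b-a)/d+o(1)},\qquad\Gamma(X_n)=n^{2(b-a+\theta)/d+o(1)} .
\]
If $d=1$ or $a+b\leq2$, then also $\gmax(X_n)=n^{2(b-a+\theta)/d+o(1)}$.
\end{cor}

\begin{proof}
Fix a small $\eta>0$. We call an event likely if its probability tends to one.

\emph{Upper bounds.} Put $v_j(x):=\min(1,n\rho_j(x)^d)$, and let $\varepsilon_1,\dots,\varepsilon_L\in(0,1]$. If $v_j(x_1)\leq\varepsilon_j$ for all $j$, then for the indices with $\varepsilon_j<1$ there are distinct other sample points within distance $(\varepsilon_j/n)^{1/d}$ of $x_1$. By a union bound this has probability $\lesssim\prod_j\varepsilon_j$. Summing over dyadic values of the $\varepsilon_j$ shows that $\mathbb E\prod_jv_j(x_1)^{-1/(1+\eta)}$ is bounded in $n$. By Markov's inequality and a union bound, it is likely that
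\[
\prod_{j\leq L}v_j(x)\geq n^{-1-2\eta}\qquad\text{for all }x\in X_n .
\]
In this case $q_{X_n}^d\geq n^{-2-2\eta}$ and $\Lambda_a,\Lambda_b\lesssim\log n$. The numbers $\log(1/v_j)$ are non-negative and non-increasing in $j$, so summation by parts gives $\sum_jw_j\log(1/v_j)\leq\theta\sum_j\log(1/v_j)$. Together with $\rho_j^d\geq v_j/n$ this yields
\[
\Gamma(X_n)\lesssim n^{2(b-a+\theta(1+2\eta))/d}\log n .
\]

\emph{Lower bounds.} Let $r:=n^{-1/d+\eta}$. By a union bound over a grid, it is likely that every ball of radius $r/(2d)$ centred in $[0,1]^d$ contains at least $L+1$ sample points. Then $\rho_L\leq r$ on $X_n$.

Next fix $j\leq L$, and divide $[0,1]^d$ into $J\asymp n^{1+1/j-d\eta}$ congruent cubes. The number of $(j+1)$-element subsets of $X_n$ that lie in a common cube has a variance which, divided by the squared mean, is $\lesssim\sum_{s=2}^{j+1}J^{s-1}n^{-s}\to0$. So it is likely that some $x\in X_n$ has $\rho_j(x)\lesssim n^{-(1+1/j)/d+\eta}$. The choice $j=1$ gives $q_{X_n}\lesssim n^{-2/d+\eta}$. An index $j$ that attains $\theta$ gives
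\[
\Gamma(X_n)\gtrsim n^{2(b-a+\theta)/d-2\eta(b-a)}/\log n .
\]
As $\eta$ is arbitrary, the first two claims follow.

\emph{The claim on $\gmax$.} Only a lower bound is needed. For $d=1$ it is Theorem~\ref{th:sharp}(i). For $b\leq1$ we have $\theta=b-a$, and we apply Theorem~\ref{th:sharp}(i) to a closest pair $\{x,y\}\subset X_n$.

There remains the case $a+b\leq2$ and $b>1$. Then $a<1<b<2$ and $\theta=1-a$. Let $\{x,y\}$ be a closest pair and $q=\|x-y\|$. On the likely events above, and for large $n$, we have $q<r/2$, and there are $z_1,\dots,z_d\in X_n\setminus\{x\}$ such that $z_i$ is within $r/(2d)$ of one of the points $y\pm re_i$. The matrix with rows $(z_i-y)^\top/r$ is within distance $\frac12$ of an orthogonal matrix. Let $f$ vanish on $X_n\setminus\{x\}$, with $\|f\|_b\leq1$. The embedding $H^\tau\subset C^{1,b-1}$ gives $|\nabla f(y)^\top(z_i-y)|\lesssim r^b$. Hence $\|\nabla f(y)\|\lesssim r^{b-1}$ and $|f(x)|\lesssim qr^{b-1}$. Lemma~\ref{lem:minmax}(ii) and Corollary~\ref{cor:diag} now show
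\[
\gmax(X_n)\gtrsim q^{-2(1-a)}r^{-2(b-1)}\gtrsim n^{2(b-a+\theta)/d-2\eta(b-a)} .\qedhere
\]
\end{proof}

For the basic and the linear Mat\'ern kernel, the best factor is thus $n^{3/d+o(1)}$ in every dimension, while Theorem~\ref{th:wi} gives $n^{4/d+o(1)}$.

\section{Conclusion and outlook}\label{sec:conclusion}

The factor between the Rayleigh quotients of two Sobolev kernel matrices is controlled by a few neighbour distances, and the $j$-th neighbour enters with the length of $[a,b]\cap[j-1,j]$ as its weight. This gives the order of the best factor for every point set on a line, and the best bi-Lipschitz stable bound in every dimension.

Three questions are left open. For $d\geq2$ and $b\geq1$ we have not determined the order of $\gmax(X)$ for each individual set, and Example~\ref{ex:triangle} shows that angles can matter there. We have not proved Theorem~\ref{th:spectrum}(ii) for integer orders. Finally, for $d\geq2$ and $a+b>2$, Corollary~\ref{cor:random} gives only an upper bound on the exponent of $\gmax(X_n)$.

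\appendix

\section{Proof of Theorem~\ref{th:spectrum}}\label{sec:appendix}

Both lower bounds come from Lemma~\ref{lem:minmax}(iii), with $g$ a cutoff of $f$. We use the Bramble--Hilbert lemma for integer and fractional orders \cite{ds}, which states that
\begin{equation}\label{eq:bh}
\inf_{p\in\Pi}\|f-p\|_{H^\tau(B_1)}\lesssim|f|_{H^\tau(B_1)} .
\end{equation}

\subsection{A cutoff estimate}

\begin{lemma}\label{lem:cutoff}
Let $D_s=B_{\ell_s}(z_s)$ be finitely many balls with $\ell_s\leq8$. Suppose that the balls $B_{\ell_s/8}(z_s)$ are disjoint, and that $\ell_s\leq3\ell_{s'}$ whenever $D_s$ meets $D_{s'}$. Then the $D_s$ have overlap $\lesssim1$, and there is a smooth function $\chi$, equal to $1$ on every $B_{\ell_s/2}(z_s)$, such that all $f\in H^\tau(\R^d)$ satisfy
\[
\|\chi f\|_a^2\lesssim\sum_s\ell_s^{-2a-d}\|f\|_{L^2(D_s)}^2+\max_s\ell_s^{2(b-a)}\,\|f\|_b^2 .
\]
\end{lemma}

\begin{proof}
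By comparing volumes, each $D_s$ meets $\lesssim1$ of the other balls. With $\eta$ as in the proof of Theorem~\ref{th:ingham}, put
\[
\eta_s:=\eta\Bigl(\frac{\cdot-z_s}{\ell_s}\Bigr),\qquad\chi_s:=\eta_s\prod_{s'<s}(1-\eta_{s'}),\qquad\chi:=\sum_s\chi_s=1-\prod_s(1-\eta_s).
\]
Then $|\partial^\beta\chi_s|\lesssim\ell_s^{-|\beta|}$ for $|\beta|\leq N$. At any point, or pair of points, only boundedly many of the functions $\chi_sf$ contribute to the Sobolev--Slobodeckij integrals. So $\|\chi f\|_a^2\lesssim\sum_s\|\chi_sf\|_a^2$.

Let $f_s:=f(z_s+\ell_s\cdot)$. The rescaled cutoffs are supported in $\operatorname{supp}\eta$ and bounded in $C^N$, so they are uniformly bounded multipliers from $H^\tau(B_1)$ to $H^{\sigma\tau}(\R^d)$. Scaling and Eq.~\eqref{eq:bh} give
\begin{align*}
\|\chi_sf\|_a^2\lesssim\ell_s^{-2a}\|f_s\|_{H^\tau(B_1)}^2
&\lesssim\ell_s^{-2a}\bigl(\|f_s\|_{L^2(B_1)}^2+|f_s|_{H^\tau(B_1)}^2\bigr)\\
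&=\ell_s^{-2a-d}\|f\|_{L^2(D_s)}^2+\ell_s^{2(b-a)}|f|_{H^\tau(D_s)}^2 .
\end{align*}
Finally, $\sum_s|f|_{H^\tau(D_s)}^2\lesssim\|f\|_b^2$ by the bounded overlap.
\end{proof}

\subsection{The lower bound in arbitrary dimension}

The argument adapts the local moment conditions of Birman and Solomyak \cite{bs}.

\begin{proof}[Proof of Theorem~\ref{th:spectrum}(i)]
If $q_{i,M}=1$, the claim follows from $\gamma_i\geq1$. Otherwise let $r:=\min(1,2q_{i,M})>q_{i,M}$. Call $x\in X$ crowded if $\rho_M(x,X)<r$, and let $Z$ be a maximal set of crowded points with pairwise distances at least $4r$. Then $Y_0:=X\setminus\bigcup_{z\in Z}B_{4r}(z)$ contains no crowded point.

Form $Y$ by adding to $Y_0$ exactly $M$ points of $X\cap B_r(z)$ for each $z\in Z$. Every $y\in Y$ has fewer than $M$ other points of $Y$ at distance less than $r$, so $\rho_M(y,Y)\geq r>q_{i,M}$. Therefore $|Y|=|Y_0|+M|Z|<i$.

Let $V$ consist of all $f\in H^\tau(\R^d)$ that vanish on $Y_0$ and are orthogonal to $\Pi$ in $L^2(B_{8r}(z))$ for all $z\in Z$. Its codimension is less than $i$. For $f\in V$, Eq.~\eqref{eq:bh} and scaling give $\|f\|_{L^2(B_{8r}(z))}\lesssim r^\tau|f|_{H^\tau(B_{8r}(z))}$. Lemma~\ref{lem:cutoff} for the balls $B_{8r}(z)$ thus yields $\|\chi f\|_a^2\lesssim r^{2(b-a)}\|f\|_b^2$. Since $\chi f=f$ on $X$, Lemma~\ref{lem:minmax}(iii) gives $\gamma_i\gtrsim r^{-2(b-a)}$.
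\end{proof}

\subsection{The lower bound on the line}

We need a pointwise bound for functions with prescribed zeros. For $Y=\{y_1<\dots<y_{|Y|}\}\subset\R$, put $y_s:=-\infty$ for $s\leq0$ and $y_s:=\infty$ for $s>|Y|$. The intervals
\[
J_s:=(y_{s-L},y_{s+L+1}),\qquad0\leq s\leq|Y|,
\]
have overlap at most $2L+1$.

\begin{lemma}\label{lem:zeros}
Let $d=1$, $\nu\in\{a,b\}\setminus\N$ and $t=\nu+\frac12$. If $f\in H^t(\R)$ vanishes on $Y$, then
\[
f(x)^2\lesssim p_\nu(x,Y)\,\|f\|_{H^t(J_s)}^2\qquad\text{for }x\in(y_s,y_{s+1}).
\]
Consequently $P_\nu(x,Y)^2\asymp p_\nu(x,Y)$ for all $x\notin Y$.
\end{lemma}

\begin{proof}
Write $J=J_s$, $m=\lceil\nu\rceil$, $\vartheta=\nu-m+1\in(0,1)$ and $g=f^{(m-1)}$. We first show
\begin{equation}\label{eq:holder}
|g(u)-g(v)|\lesssim|u-v|^\vartheta\,\|f\|_{H^t(J)}\qquad\text{for }u,v\in J .
\end{equation}
If $|J|\geq1$, this follows from the Sobolev embedding on subintervals of length $1$. In this case the embedding also gives $|f^{(j)}|\lesssim\|f\|_{H^t(J)}$ on $J$ for all $j<m$.

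If $|J|<1$, the closure of $J$ contains $2L+2$ zeros of $f$, including both endpoints. We prove Eq.~\eqref{eq:holder} with $|f|_{H^t(J)}$ on the right. This inequality is scale invariant, so we may rescale $J$ to length $1$. Let $\bar g$ be the mean of $g$ on $J$. By the Sobolev embedding it suffices to show $\|g-\bar g\|_{H^{\vartheta+1/2}(J)}\lesssim|f|_{H^t(J)}$. For $t\leq m$ this is the Poincar\'e inequality.

For $t>m$ we need in addition that $\|g'\|_{L^2(J)}\lesssim|g'|_{H^{t-m}(J)}=|f|_{H^t(J)}$. Choose $m+1$ zeros of $f$ that include the endpoints. The B-spline $\mathcal M$ with these knots and integral $1$ satisfies $0\leq\mathcal M\leq m$. It is the Peano kernel of the divided difference, so $\int\mathcal Mg'=0$ \cite{deboor}. The mean $c$ of $g'$ on $J$ therefore satisfies
\[
|c|=\Bigl|\int\mathcal M\,(c-g')\Bigr|\leq m\|g'-c\|_{L^2(J)}\lesssim|g'|_{H^{t-m}(J)} .
\]
This bounds $\|g'\|_{L^2(J)}$ as required and proves Eq.~\eqref{eq:holder}.

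Let $z_1,z_2,\dots$ be the points of $Y$ ordered by their distance from $x$. Those with index at most $L$ lie in $J$. For $j\leq\min(m-1,|Y|)$, the interpolation error formula gives
\[
f(x)=\frac{f^{(j)}(\xi)}{j!}\prod_{l=1}^j(x-z_l)
\]
with $\xi$ in the convex hull of $x,z_1,\dots,z_j$. If $\rho_m(x,Y)<1$, take $j=m-1$. By Rolle's theorem $g$ has a zero in the convex hull of $z_1,\dots,z_m$, so Eq.~\eqref{eq:holder} gives $|g(\xi)|\lesssim\rho_m^\vartheta\|f\|_{H^t(J)}$, and the bound follows. If $\rho_m(x,Y)=1$, then $|J|\geq1$. We let $j<m$ be the number of points of $Y$ at distance less than $1$ from $x$, and use the uniform bound on $f^{(j)}$.

This proves the pointwise bound and hence $P_\nu^2\lesssim p_\nu$. The converse is Corollary~\ref{cor:diag}.
\end{proof}

It remains to select a subset $Y\subset X$ for which the functions vanishing on $Y$ form a nearly extremal space. That point evaluations can be optimal on an interval is known from the theory of $n$-widths \cite{mm}. We select $Y$ in the manner of Fekete points, by maximizing a ratio of determinants.

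\begin{proof}[Proof of Theorem~\ref{th:spectrum}(ii)]
\emph{Step 1: choice of the subset.} By Lemma~\ref{lem:zeros} there is $1\leq C_1\lesssim1$ such that $P_a(x,Y)^2/P_b(x,Y)^2$ and $G(x,Y)$ agree up to the factor $C_1$ whenever $x\notin Y$. Put $T:=\Gamma_i(X)/(2C_1)$, and let $Y\subset X$, possibly empty, maximize
\[
T^{|Y|}\,\frac{\det A_b(Y)}{\det A_a(Y)} .
\]
Removing or adding one point does not increase this expression. By Eq.~\eqref{eq:power} we get
\[
G(y,Y)\leq C_1T<\Gamma_i(X)\quad\text{for }y\in Y,\qquad G(x,Y)\geq T/C_1\quad\text{for }x\in X\setminus Y .
\]
The first property forces $|Y|<i$. Let $\varepsilon:=2^{b-a}(C_1/T)^{1/2}\asymp\Gamma_i(X)^{-1/2}$. If $\varepsilon\geq1$, the claim follows from $\gamma_i\geq1$, so we assume $\varepsilon<1$. By Lemma~\ref{lem:minmax}(iii) it suffices to find a function $\chi$, equal to $1$ on $X\setminus Y$, such that
\begin{equation}\label{eq:goal}
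\|\chi f\|_a\lesssim\varepsilon\|f\|_b\qquad\text{for all }f\in H^\tau(\R)\text{ with }f|_Y=0 .
\end{equation}

\emph{Step 2: the cutoff.} Let $r_j$ be the continuous extension of $\rho_j(\cdot,Y)$ from $\R\setminus Y$ to $\R$. It is $1$-Lipschitz. Put $m:=\lceil a\rceil$, so that $w_j=0$ for $j<m$ and $w_m>0$, and let
\[
W:=\prod_{j=m}^Lr_j^{w_j}\geq r_m^{b-a},\qquad U:=\{x\in\R\setminus Y:W(x)\leq\varepsilon\}.
\]
Outside $Y$ we have $W^2=p_b/p_a$. Hence $W\leq2^{-(b-a)}\varepsilon$ on $X\setminus Y$.

Choose a maximal set $Z\subset X\setminus Y$ such that the intervals $B_{r_m(z)/16}(z)$, $z\in Z$, are disjoint. For each $x\in X\setminus Y$ there is $z\in Z$ with $|x-z|<(r_m(x)+r_m(z))/16$, and the Lipschitz property then gives $|x-z|<r_m(z)/4$. The same property shows that two of the intervals $D_z:=B_{r_m(z)/2}(z)$ which meet have radii within a factor $3$. On $D_z$ we have $\frac12r_j(z)\leq r_j\leq2r_j(z)$ for $j\geq m$, so $D_z\setminus Y\subset U$. Lemma~\ref{lem:cutoff} provides a function $\chi$, equal to $1$ on $X\setminus Y$, with
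\begin{equation}\label{eq:step2}
\|\chi f\|_a^2\lesssim\int_Uf^2\,r_m^{-2a-1}\dd x+\varepsilon^2\|f\|_b^2 .
\end{equation}

\emph{Step 3: a Hardy-type inequality.} Let $f|_Y=0$ and $U_s:=U\cap(y_s,y_{s+1})$. Since $p_b=p_aW^2\leq r_m^{2a}W^2$, Lemma~\ref{lem:zeros} gives
\begin{equation}\label{eq:step3}
\int_Uf^2\,r_m^{-2a-1}\dd x\lesssim\sum_{s=0}^{|Y|}\|f\|_{H^\tau(J_s)}^2\int_{U_s}\frac{W^2}{r_m}\dd x .
\end{equation}
For $x\in U_s$ we have $r_m(x)<1$, because $\varepsilon<1$. So $u:=r_m(x)$ equals $|x-y|$ for one of the at most $2m$ finite points $y$ among $y_{s-m+1},\dots,y_{s+m}$. For $j>m$ we have $r_j(x)\geq u$ and $|r_j(x)-r_j(y)|\leq u$, so $r_j(x)\asymp\max(u,r_j(y))$. Therefore
\[
W(x)\asymp W_y(u):=u^{w_m}\prod_{j=m+1}^L\max(u,r_j(y))^{w_j},
\]
and in particular $W_y(u)\leq C_2\varepsilon$ with $C_2\lesssim1$. The function $W_y$ increases continuously from $0$ to $\infty$, and $u^{-w_m}W_y(u)$ is non-decreasing. If $u_y$ is defined by $W_y(u_y)=C_2\varepsilon$, we obtain
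\[
\int_{U_s}\frac{W^2}{r_m}\dd x\lesssim\sum_y\int_0^{u_y}W_y(u)^2\,\frac{\mathrm du}u\leq2m\cdot\frac{(C_2\varepsilon)^2}{2w_m}\lesssim\varepsilon^2 .
\]
The intervals $J_s$ have bounded overlap, so the right-hand side of Eq.~\eqref{eq:step3} is $\lesssim\varepsilon^2\|f\|_b^2$. Together with Eq.~\eqref{eq:step2} this proves Eq.~\eqref{eq:goal}, and thus $\gamma_i(X)\gtrsim\varepsilon^{-2}\asymp\Gamma_i(X)$.
\end{proof}

\end{document}
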